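# Minimax Accuracy of Non-Linearity Recovering from the Weights of Haar, Spline and Smooth Daubechies Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A wavelet network trained in one pass keeps two sums for each scaling function: the sum of its values at the inputs, and the same sum weighted by the outputs. We determine how accurately a non-linearity can be recovered from these weights by any rule at all. The inputs are i.i.d., with an unknown density that is bounded below and has Hölder smoothness $s>0$. The non-linearity has Hölder smoothness $r>0$. For $N$ data, scale $m$ and a scaling function of order $p$, the minimax error at an interior point is of order $N^{-r/(2r+1)}+2^{-m\kappa}$, where $\kappa=r\min\{1,(s+p)/(r+p-1)\}$. The upper bound needs only white noise. The lower bound is proved for Gaussian noise and all sufficiently large $m$. It covers the Haar function, all B-splines and the Daubechies functions of order $p\ge3$. Consequently, if $r>s+1$, a network of the customary size $N^{1/(2r+1)}$ misses the optimal rate by a power of $N$, however large the fixed order $p$ is. The smallest size that attains the optimal rate is found.*

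**Keywords:** Modular networks, Non-linearity recovering, Wavelet approximation, Minimax lower bounds.

## 1. INTRODUCTION

A network that recovers a non-linear characteristic $R$ from noisy measurements does two jobs. Training compresses the data into weights, and a *read-out* turns the weights into an estimate. In the modular network of Hasiewicz (2000), training accumulates a count and a sum of outputs in each of $2^m$ dyadic cells, and the read-out is their quotient.

For a non-linearity of smoothness $r$ and an input density $f$ of smoothness $s$, that paper obtains the rate $N^{-\rho/(2\rho+1)}$ with $\rho=\min\{r,s,1\}$. It ends with a question raised by a reviewer. If the Haar function is replaced by a more regular wavelet, how do $R$, $f$ and the wavelet jointly determine the precision of the network?

The related results fall into three groups:

1. Quotients of an estimate of $Rf$ and an estimate of $f$, built from wavelets (Hasiewicz *et al.*, 2005) or kernels (Comte and Marie, 2021; Bertin *et al.*, 2026);
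2. Local polynomial estimates computed from the raw data (Stone, 1980; Fan, 1992);
3. Estimates computed from binned data (Fan and Marron, 1994; Hall and Wand, 1996; Antoniadis *et al.*, 1997) or from other one-pass summaries (Quan and Lin, 2022).

The guarantees in the first group are governed by the least smooth of the ingredients. The second group attains the optimal rate $N^{-r/(2r+1)}$ without smoothness of $f$, but uses information that the network has discarded. The third group gives error bounds for particular smoothers, and Quan and Lin (2022) also bound from below the memory that any one-pass method needs. We know of no result in these groups that determines what the weights of a given wavelet network contain.

In this paper we optimize over all read-outs. For Gaussian noise and the wavelets named in the abstract, the minimax pointwise error is of order

$$
\Psi(N,m)=N^{-r/(2r+1)}+2^{-m\kappa},\qquad \kappa=r\min\Big\{1,\frac{s+p}{r+p-1}\Big\}. \tag{1.1}
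$$

Here $p$ is the order of the scaling function, which for an orthogonal wavelet is the number of vanishing moments. For $r>s+1$, the exponent $\kappa$ increases with $p$ from $s+1$ towards $r$ and never reaches it. The cause is that oscillations of $f$ inside the cells, acting on the slope of $R$, can imitate a smooth change of $R$.

The lower bound applies to exact, real-valued weights and to every $N$. Matching the expected weights is not enough for this, since the fluctuations of the weights also carry information about $f$. We conceal that information with a random density. The framework is the method of two fuzzy hypotheses (Tsybakov, 2009). Perturbing a regression function and a design density together is familiar from Robins *et al.* (2009).

Section 2 states the problem, and Section 3 describes the wavelets. Section 4 constructs a read-out attaining (1.1). Section 5 exhibits two systems with equal expected weights, and Section 6 proves the lower bound. Section 7 derives the required network size, and Section 8 concludes. Three lemmas are proved in the appendices.

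## 2. NON-LINEARITY RECOVERING PROBLEM

The training data satisfy

$$
y_k=R(x_k)+z_k,\qquad k=1,\dots,N, \tag{2.1}
$$

and $R$ is to be recovered at a fixed point $x_0\in(0,1)$.

For $r>0$ put $l=\lceil r\rceil-1$. Let $\|G\|_r$ be the sum of the suprema of $|G|,\dots,|G^{(l)}|$ and of the Hölder constant of $G^{(l)}$ with exponent $r-l$, all taken on $[0,1]$.

*Assumption 1:* The inputs $x_k$ are i.i.d., with a density $f$ on the real line.

*Assumption 2:* The $z_k$ are uncorrelated, with mean zero and variance $\sigma^2<\infty$. The noise sequence is independent of the inputs.

*Assumption 3:* $\|R\|_r\le L$, $\|f\|_s\le L$, and $f\ge\delta$ on $[0,1]$. Here $r,s>0$, $L\ge1$ and $0<\delta\le1/4$.

The class of such pairs $(R,f)$ is denoted by $\mathcal C$. Positive constants $c,C$ may depend on $r,s,L,\delta,\sigma,x_0$ and the wavelet, but not on $N$ or $m$.

Membership in $\mathcal C$ will be checked by the following elementary fact, valid for $0<\ell\le1$:

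$$
\sup|G^{(i)}|\le A\ell^{\,r-i}\ \text{ for }0\le i\le\lceil r\rceil\quad\Longrightarrow\quad\|G\|_r\le CA. \tag{2.2}
$$

## 3. THE WAVELET APPROXIMATION

Let $\varphi$ be a scaling function and write $\varphi_n(t)=\varphi(t-n)$.

*Assumption 4:* The function $\varphi$ is bounded and vanishes outside $[0,n_0]$, where $n_0$ is an integer. Moreover:

- $\sum_n\varphi_n=1$;
- $\varphi(t/2)$ is a finite linear combination of the $\varphi_n(t)$;
- there is a bounded, compactly supported $\tilde\varphi$ with $\int\varphi_n\tilde\varphi=1$ for $n=0$ and $\int\varphi_n\tilde\varphi=0$ otherwise.

Let $V$ consist of all sums $\sum_nw_n\varphi_n$, with arbitrary coefficients. The *order* $p\ge1$ is the largest integer such that $V$ contains every polynomial of degree less than $p$. The dual function gives

$$
\int\Big(\sum_nw_n\varphi_n\Big)^2\ge c\sum_nw_n^2. \tag{3.1}
$$

The map $G\mapsto\sum_n\big(\int G\,\tilde\varphi(\cdot-n)\big)\varphi_n$ is local and fixes $V$. Let $Q$ be this map rescaled to the grid of step $h=2^{-m}$. By Taylor's formula,

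$$
\sup|G-QG|\le Ch^p\sup|G^{(p)}|. \tag{3.2}
$$

The next assumption is needed only in Section 6.

*Assumption 5:* Either $\varphi$ is the Haar function, or $p\ge2$ and the restriction of $\varphi$ to each interval $(j,j+1)$ extends to a $C^1$ function on $[j,j+1]$.

B-splines of every order satisfy Assumptions 4 and 5. All Daubechies scaling functions satisfy Assumption 4, and those with $p\ge3$ are $C^1$ (Chui, 1992; Daubechies, 1992).

The intervals $[j,j+1)$ are called *cells*. Let $\mathcal V$ be the finite-dimensional space of restrictions of $V$ to $[0,1)$. Let $\mathcal H$ be the set of $\eta\in C_c^\infty(\mathbb R)$ that are orthogonal to $V$ on every cell:

$$
\int_j^{j+1}\eta\varphi_n=0\qquad\text{for all }j,n.
$$

**LEMMA 1.** Let Assumption 4 hold.

(a) There is $\eta\in\mathcal H$ such that the numbers $d_n=\int t\,\eta(t)\varphi_n(t)\,dt$ satisfy $\sum_nd_nz^n=(1-z)^{p-1}$.

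(b) There is a finite subset of $\mathcal H$ such that, at each $t\in[0,1]$, some member of it is at least $1/2$.

The proof is in Appendix A.

## 4. NETWORK AND READ-OUT

### 4.1. Network Weights

After training, the network of scale $m$ holds

$$
a_n=\sum_{k=1}^Ny_k\varphi(2^mx_k-n),\qquad b_n=\sum_{k=1}^N\varphi(2^mx_k-n),\qquad -n_0<n<2^m. \tag{4.1}
$$

For the Haar function these are the weights of Hasiewicz (2000), however the network is divided into modules. For the B-spline of order two they are the result of linear binning.

A *read-out* is any measurable function of the weights. It may depend on $N$, $m$, $x_0$ and the constants of the class. Empirical wavelet coefficients of $Rf$ and $f$ at coarser levels, with supports in $[0,1]$, are linear combinations of (4.1). Thresholding rules based on them are therefore read-outs too.

### 4.2. Network Estimate

We fit a local polynomial, and use a density estimate to supply the moments that the weights do not contain. Quan and Lin (2022) use a related reconstruction of a Gram matrix.

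**Density estimate.** On $[jh,(j+1)h)$, let $\hat f$ coincide with the polynomial $P$ of degree less than $\lceil s\rceil$ for which

$$
\int P(x)\varphi(x/h-n)\,dx=b_n/N,\qquad n=j,\dots,j+\lceil s\rceil-1.
$$

This polynomial is unique, because $\int\varphi=1$ makes the left side a polynomial in $n$ of the same degree as $P$. The construction is local, linear and exact for polynomials. Hence, for large $m$ and in a fixed neighbourhood of $x_0$,

$$
|E\hat f-f|\le Ch^s,\qquad \hat f(x)=\frac1{Nh}\sum_k\mathcal K(x,x_k), \tag{4.2}
$$

where $\mathcal K(x,x')$ is bounded and vanishes for $|x-x'|>Ch$.

**Local fit.** With a large constant $C_0$, put

$$
H=C_0\max\{N^{-1/(2r+1)},\,h^{\kappa/r}\},\qquad u=(x-x_0)/H.
$$

Then $H\ge C_0h$. If $H$ exceeds a small fixed constant, we return the estimate $0$. Otherwise all the functions below are supported in the neighbourhood where (4.2) holds.

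Fix a non-zero, non-negative $\omega\in C_c^\infty(-1,1)$ and set $w_i=Q(u^i\omega(u))$. For $0\le i,j<\lceil r\rceil$ define

$$
\hat A_i=\frac1{NH}\sum_ky_kw_i(x_k),\qquad
\hat M_{ij}=\frac1{NH}\sum_kw_{i+j}(x_k)+\frac1H\int(u^jw_i-w_{i+j})\hat f\,dx. \tag{4.3}
$$

These are linear functions of the weights. The estimate $\hat R$ is the coordinate with index $0$ of $\hat M^{-1}\hat A$, clipped to $[-L,L]$. It is $0$ if $\hat M$ is singular.

### 4.3. Accuracy

**THEOREM 1.** Under Assumptions 1–4, for all $N\ge1$ and $m\ge0$,

$$
\sup_{\mathcal C}E[\hat R-R(x_0)]^2\le C\,\Psi(N,m)^2.
$$

PROOF. The claim is trivial if $H$ is not small. Otherwise let $M_{ij}=H^{-1}\int u^jw_if\,dx$.

By (3.2), $u^jw_i-w_{i+j}=O((h/H)^p)$ on a set of length $O(H)$. This difference vanishes for $j=0$. By (4.2),

$$
E\hat M_{i0}=M_{i0},\qquad |E\hat M_{ij}-M_{ij}|\le Ch^s(h/H)^p. \tag{4.4}
$$

The matrix $H^{-1}\int u^{i+j}\omega(u)f\,dx$ is uniformly positive definite, since $f\ge\delta$. It differs from $E\hat M$ by $O((h/H)^p)$. For $C_0$ large enough, the least singular value of $E\hat M$ is thus bounded below.

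Each entry of $\hat M$ has the form $(NH)^{-1}\sum_kG(x_k)$, with $G$ bounded and supported on an interval of length $O(H)$. Its variance is therefore $O(1/(NH))$. By Assumption 2 the same holds for the entries of $\hat A$. Chebyshev's inequality gives $\|\hat M^{-1}\|\le C$ outside an event of probability $O(1/(NH))$.

On the supports of the $w_i$ write $R=\sum_{j<\lceil r\rceil}\vartheta_ju^j+O(H^r)$, where $\vartheta_0=R(x_0)$ and $|\vartheta_j|\le LH^j$. Then (4.4) gives

$$
|E(\hat A-\hat M\vartheta)|\le C\,(H^r+h^{s+p}H^{1-p}).
$$

Since $H\ge h^{\kappa/r}\ge h^{(s+p)/(r+p-1)}$, the second term is at most $H^r$. Also $1/(NH)\le H^{2r}$. As the error never exceeds $2L$, its mean square is $O(H^{2r})$. ∎

*Remark 1.* Consider the Hammerstein system $y_k=\sum_{i\ge0}\lambda_iR(x_{k-i})+z_k$, with $\sum|\lambda_i|<\infty$ and $ER^2(x_k)<\infty$. Theorem 1 holds for $\bar R(x)=E(y_k\mid x_k=x)$ if $(\bar R,f)\in\mathcal C$, with $C$ depending also on these two quantities. Indeed, the extra noise $\zeta_k=\sum_{i\ge1}\lambda_i[R(x_{k-i})-ER]$ contributes

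$$
\sum_k\zeta_k[w(x_k)-Ew]+Ew\sum_k\zeta_k
$$

to $NH\hat A_i$, where $w=w_i$. The first sum has uncorrelated terms. Both parts have mean zero and variance $O(NH)$.

## 5. SYSTEMS WITH EQUAL EXPECTED WEIGHTS

From now on we use the notation

$$
t=x/h,\qquad t_0=x_0/h,\qquad H=h^{\kappa/r},\qquad T=H/h.
$$

All densities are supported on $[-1,2)$. For large $m$ this interval contains the supports of the functions in (4.1). The number $\epsilon>0$ is a sufficiently small constant.

**THEOREM 2.** Under Assumption 4, for all large $m$ there are pairs $(R_0,f_0)$ and $(R_1,f_1)$ in $\mathcal C$ that give the same expected values of all the weights (4.1), while

$$
|R_0(x_0)-R_1(x_0)|\ge c\,2^{-m\kappa}.
$$

PROOF. Suppose first that $r\le s+1$, so that $\kappa=r$. Take

$$
f_0=f_1=\tfrac13,\qquad R_1=0,\qquad R_0(x)=\epsilon h^r\eta(t-\lfloor t_0\rfloor),
$$

where $\eta$ comes from Lemma 1(b) and $\eta(t_0-\lfloor t_0\rfloor)\ge1/2$. The claim follows from (2.2) and the definition of $\mathcal H$.

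Now let $r>s+1$. As $m\to\infty$ we have $T\to\infty$ and $H\to0$, and

$$
H^r=h^{1+s}T^{1-p}. \tag{5.1}
$$

Take $\eta$ and $d$ from Lemma 1(a). Fix $\Omega\in C_c^\infty(-1,1)$ with $\Omega^{(p-1)}(0)=1$. Write $\gamma=1/8$, and let $\nabla g(t)=g(t)-g(t-1)$. Define

$$
g(t)=\epsilon h^s\,\Omega\Big(\frac{t-t_0}T\Big),\qquad \alpha_j=\int g\varphi_j,
$$

$$
\xi(t)=\sum_j\alpha_j\eta(t-j),\qquad \Delta(t)=\gamma h\,\nabla^{p-1}g(t).
$$

For $\tau=0,1$ put

$$
R_\tau(x)=\gamma x+(1-\tau)\Delta(t),\qquad f_\tau(x)=\tfrac13[1+\tau\xi(t)]. \tag{5.2}
$$

The $i$th derivatives of $\xi$ and $\Delta$ with respect to $x$ are $O(\epsilon h^{s-i})$ and $O(\epsilon H^{r-i})$, respectively. Also $\int\xi=0$. By (2.2), both pairs belong to $\mathcal C$. By (5.1), $\Delta(t_0)=\gamma\epsilon H^r(1+o(1))$.

Since $\xi\in\mathcal H$, the expectations of $b_n$ agree. Next, $\int t\,\eta(t-j)\varphi_n(t)\,dt=d_{n-j}$ and $\nabla^{p-1}g=\sum_id_i\,g(\cdot-i)$. Hence

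$$
\gamma h\int t\,\xi\varphi_n\,dt=\gamma h\,(d*\alpha)_n=\int\Delta\varphi_n\,dt. \tag{5.3}
$$

So the expectations of $a_n$ agree as well. ∎

## 6. EFFICIENCY ANALYSIS

Theorem 2 does not yet bound the error of an arbitrary read-out. For $p\ge2$, the covariances of about $T$ weights differ between the two systems (5.2), and a read-out could try to exploit this. We show that it gains nothing in the worst case.

**THEOREM 3.** Let Assumptions 1–5 hold, with i.i.d. Gaussian noise and $\sigma>0$. There are $c>0$ and $m_0$ such that, for all $m\ge m_0$, all $N\ge1$ and every read-out $\hat R$,

$$
\sup_{\mathcal C}P\{|\hat R-R(x_0)|\ge c\,\Psi(N,m)\}\ge\tfrac14.
$$

It suffices to construct two priors on $\mathcal C$ with two properties. Under each of them $R(x_0)$ is constant, and the two values differ by at least $2c\Psi$. The resulting laws of the weights are within total variation distance (TV) $1/2$.

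We use the following bound. If $G\succeq c_0I$, then in any dimension

$$
\mathrm{TV}\big(N(v',G'),N(v,G)\big)\le C(c_0)\big(|v'-v|+\|G'-G\|_F\big), \tag{6.1}
$$

where $\|\cdot\|_F$ is the Frobenius norm. For $\|G'-G\|_F\le c_0/2$ this follows from the Gaussian Kullback–Leibler formula and Pinsker's inequality. Otherwise it is trivial.

Put $t_k=x_k/h$ and $K=Nh/3$, the expected number of inputs in a cell. Let $1,e_1,\dots,e_D$ be an orthonormal basis of $\mathcal V$, and write $e=(e_1,\dots,e_D)^\top$.

### 6.1. Two Direct Cases

If $NH^{2r+1}<1$, the first term of $\Psi$ dominates, and the classical argument applies (Stone, 1980). Take $f=1/3$. Compare $R=0$ with a smooth bump at $x_0$ of width $N^{-1/(2r+1)}$ and height $\epsilon N^{-r/(2r+1)}$. The Kullback–Leibler divergence between the laws of the full data is $O(\epsilon^2)$.

Henceforth $NH^{2r+1}\ge1$, so that $\Psi\le2H^r$. Limits are taken as $m\to\infty$, uniformly over such $N$.

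If $r\le s+1$, use the first construction in Theorem 2. Reveal all the inputs and, for each cell $j$, the sum of the vectors $y_k\,(1,e(t_k-j)^\top)^\top$ over the inputs in that cell. These determine the weights.

Given the inputs, the sums are independent and Gaussian, with the same covariances in both systems. Their means differ in a bounded number of cells. In each such cell the covariance divided by $K$ tends in probability to $\sigma^2I$, because $K\ge h^{-2r}/3\to\infty$. The difference of the means has expectation zero, since $\eta\in\mathcal H$, and variance $O(Kh^{2r})$. By (6.1), the distance tends to zero.

### 6.2. A Random Input Density

There remains the case $r>s+1$. By (5.1),

$$
K\ge\tfrac13h^{-2-2s}T^{2p-3}. \tag{6.2}
$$

Write $t\varphi(t)=\varphi^\sharp(t)+\varphi^\flat(t)$, where on each cell $\varphi^\sharp$ is the orthogonal projection onto the corresponding translate of $\mathcal V$. Choose $\chi=(\chi_1,\dots,\chi_D)^\top$, with entries in $C_c^\infty(0,1)$, such that

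$$
\int\chi=0,\qquad \int e\chi^\top=I,\qquad \int\chi(t)\varphi^\flat(t+l)\,dt=0\quad\text{for all integers }l. \tag{6.3}
$$

This is possible because the finitely many non-zero pieces of $\varphi^\flat$ are orthogonal to $\mathcal V$.

For the Haar function put $\mu=\mu'=0$. For $p\ge2$ put

$$
\mu=\frac1{h\sqrt K},\qquad \mu'=\epsilon T^{(p-1)/2}\mu.
$$

By (6.2),

$$
\mu\le\sqrt3\,h^sT^{-1/2},\qquad \mu'\le\sqrt3\,\epsilon h^s. \tag{6.4}
$$

Let $\pi_1$ be a smooth density supported in $[-1/2,1/2]$ with finite Fisher information, and let $\pi=\pi_1*\pi_1$. Set

$$
J'=\{j:|j-t_0|\le2T\},\qquad J=\{j:|j-t_0|\le3T\}.
$$

Draw scalars $\theta_j$, $j\in J'$, and vectors $\beta_j\in\mathbb R^D$, $j\in J$, with all coordinates independent and of density $\pi$. Keep $R_\tau$ from (5.2), but replace the density by

$$
f_\tau(x)=\frac13\Big[1+\tau\xi(t)+\mu'\sum_{j\in J'}\theta_j\eta(t-j)+\mu\sum_{j\in J}\beta_j^\top\chi(t-j)\Big]. \tag{6.5}
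$$

By (2.2) and (6.4), every realization of $(R_\tau,f_\tau)$ belongs to $\mathcal C$ for large $m$. Every cell in the support has probability exactly $h/3$. The $\beta_j$ will conceal the fluctuations of the $b_n$, and the $\theta_j$ will conceal the covariance of the $a_n$.

Let $\mathcal S$ consist of the cell number of every input and, for each cell $j$, the sum of $e(t_k-j)$ over its inputs. This statistic determines $b_n$ and $\sum_k\varphi^\sharp(t_k-n)$. Define

$$
Y_n=\frac1{\sigma\sqrt K}\Big\{a_n-\gamma h\Big[nb_n+\sum_k\varphi^\sharp(t_k-n)+K(d*\alpha)_n\Big]\Big\}.
$$

The weights are the same function of $(\mathcal S,Y)$ under both priors.

### 6.3. Comparison of the Laws

With $n,n'$ ranging over the indices in (4.1), define

$$
\Gamma_{nn'}=\int\varphi_n\varphi_{n'},\qquad (B_j)_{nn'}=\int\eta(t-j)\varphi_n\varphi_{n'}\,dt,
$$

$$
G_\tau(\theta)=\Gamma+\sum_j(\tau\alpha_j+\mu'\theta_j)B_j,\qquad \Lambda=\gamma h\mu'\sqrt K/\sigma.
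$$

Here $\theta_j=0$ outside $J'$. By (3.1), for large $m$ and all $\tau\in[0,1]$ we have $G_\tau(\theta)\succeq\Gamma/2\succeq cI$.

Let $Y^*_\tau$ have the conditional law $N(\Lambda\,d*\theta,\,G_\tau(\theta))$ given $\theta$, $\beta$ and the inputs.

**LEMMA 2.** Under the prior $\tau\in\{0,1\}$, the distance between the laws of $(\mathcal S,Y)$ and $(\mathcal S,Y_\tau^*)$ tends to zero.

PROOF. Put $\psi_n=\gamma h\varphi^\flat(\cdot-n)+(1-\tau)\Delta\varphi_n$. Then

$$
\sigma\sqrt K\,Y_n=\sum_k\psi_n(t_k)-\gamma hK(d*\alpha)_n+\sum_kz_k\varphi_n(t_k).
$$

Given $\theta$, $\beta$ and the inputs, $Y$ is therefore Gaussian. Denote its mean by $v$. Its covariance is $\hat G_{nn'}=K^{-1}\sum_k\varphi_n(t_k)\varphi_{n'}(t_k)$.

*The mean.* The function $\varphi^\flat(\cdot-n)$ is orthogonal to constants and to all shifts of $\chi$. Its inner product with $\eta(\cdot-j)$ is $d_{n-j}$. Using (5.3) and $\tau(1-\tau)=0$, we obtain

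$$
E\Big[\sum_k\psi_n(t_k)\Bigm|\theta,\beta\Big]=\gamma hK(d*\alpha)_n+\gamma hK\mu'(d*\theta)_n+\varrho_n.
$$

The remainder $\varrho_n$ comes from multiplying $\Delta$ by the last two sums in (6.5). It is $O(KH^r(\mu+\mu'))$ and is non-zero for $O(T)$ indices.

Since $|\psi_n|\le Ch$, the conditional variance of $\sum_k\psi_n(t_k)$ is $O(Kh^2)$. There are $O(1/h)$ indices, so

$$
E|v-\Lambda\,d*\theta|^2\le C\big[h+TKH^{2r}(\mu+\mu')^2\big]\le C(h+h^{2s}).
$$

For $p\ge2$ the last step uses $TKH^{2r}\mu'^2=\epsilon^2h^{2s}T^{2-p}$ and $\mu\le\mu'$, the latter for large $m$.

*The covariance.* The matrix $\hat G$ has $O(1/h)$ entries that can be non-zero, each of conditional variance $O(1/K)$. Its conditional expectation differs from $G_\tau(\theta)$ by $O(\mu)$ in $O(T)$ entries. By (6.2) and (6.4),

$$
E\|\hat G-G_\tau(\theta)\|_F^2\le C\Big(\frac1{hK}+T\mu^2\Big)\le Ch^{2s}.
$$

Apply (6.1) conditionally and average. ∎

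**LEMMA 3.** There is a law $\nu$, depending on neither $\tau$ nor $\theta$, such that the conditional law of $\mathcal S$ given $\theta$ is within distance $CH$ of $\nu$.

**LEMMA 4.** The laws of $Y_0^*$ and $Y_1^*$ are within distance $Ch^s$.

For the Haar function both lemmas are immediate, since $\mathcal S$ contains only cell numbers and $B_j=0$. For $p\ge2$ they are proved in Appendices B and C.

PROOF OF THEOREM 3. Only the case of Section 6.2 remains. Given $\theta$, the variables $\mathcal S$ and $Y_\tau^*$ are independent. By Lemmas 2 and 3, the law of $(\mathcal S,Y)$ under the prior $\tau$ is within $o(1)$ of $\nu\otimes\mathrm{law}(Y^*_\tau)$. By Lemma 4, these two product laws are within $o(1)$ of each other.

The distance between the laws of the weights is thus at most $1/2$ for large $m$. The two values of $R(x_0)$ differ by $\Delta(t_0)\ge cH^r\ge c\Psi/2$. ∎

## 7. COMPLEXITY SELECTION

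In this section the assumptions of Theorem 3 hold and $m=m(N)\to\infty$. Rates are in probability, uniformly over $\mathcal C$. The corollaries follow by substitution in Theorems 1 and 3.

**COROLLARY 1.** Some read-out attains the rate $N^{-r/(2r+1)}$ if and only if

$$
\liminf_{N\to\infty}2^{m(N)}N^{-\beta^*}>0,\qquad \beta^*=\frac1{2r+1}\max\Big\{1,\frac{r+p-1}{s+p}\Big\}.
$$

**COROLLARY 2.** If $r>s+1$ and $2^m$ is of order $N^{1/(2r+1)}$, the best rate over all read-outs is

$$
N^{-\frac r{2r+1}\cdot\frac{s+p}{r+p-1}}.
$$

For example, take $r=4$ and a Lipschitz density, $s=1$. The customary size is $N^{1/9}$, whereas the required size is $N^{\beta^*}$ with the following exponents.

| Order $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa$ | 2 | 12/5 | 8/3 | 20/7 |
| $\beta^*$ | 2/9 | 5/27 | 1/6 | 7/45 |

**COROLLARY 3.** For the Haar network with the rule $m=\lfloor\frac13\log_2N\rfloor$ of Hasiewicz (2000), the best rate over all read-outs is

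$$
N^{-\min\{r/(2r+1),\ r/3,\ (s+1)/3\}}.
$$

For $r>1$, the saturation at $N^{-1/3}$ reported in that paper is therefore caused by the quotient read-out. If $s\ge1/2$, the same weights give the optimal rate for every $r\ge1$. If $s<1/2$, no read-out improves on $N^{-(s+1)/3}$, however large $r$ is. For $r<1$, the rate $N^{-r/3}$ cannot be improved without changing the weights.

*Remark 2.* The obstruction concerns the kind of weights and not only their number. Modules that store the normal equations of a polynomial fit of degree $\lceil r\rceil-1$ in each cell can carry out ordinary piecewise polynomial least squares. This uses a bounded number of weights per cell and has approximation error $O(h^r)$ with no smoothness of $f$. Such weights are not of the form (4.1).

## 8. CONCLUSIONS

Under Assumptions 1–5 and Gaussian noise, we have determined the minimax pointwise accuracy available from the weights of a wavelet modular network. The main conclusions are:

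1. The wavelet enters the rate only through its order $p$.
2. The smoothness of the input density matters only when $r>s+1$.
3. In that range every increase of $p$ helps, but no fixed $p$ makes the customary network size sufficient.
4. A local polynomial fit with the correction (4.3) extracts the best possible rate from the weights.

The results have the following limitations:

1. The lower bound is a worst-case statement over $\mathcal C$, proved for Gaussian noise and a uniform grid.
2. The Daubechies function of order two fails Assumption 5. For it we prove Theorems 1 and 2 only.
3. The read-out of Section 4 uses the constants of the class, including $r$ and $s$.

## APPENDIX A. PROOF OF LEMMA 1

We use one fact from linear algebra. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them.

*Part (b).* Fix $t\in[0,1]$. On $C_c^\infty(-1,2)$, membership in $\mathcal H$ is defined by finitely many integrals against bounded functions. Evaluation at $t$ is not a combination of such integrals, so some $\eta\in\mathcal H$ has $\eta(t)=1$. Continuity and compactness give a finite family.

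*Part (a).* As $\eta$ ranges over $\mathcal H$, the Laurent polynomials $d^\eta(z)=\sum_nz^n\int t\eta\varphi_n$ form an ideal, because shifting $\eta$ by one multiplies $d^\eta$ by $z$. We show that its generator is $(1-z)^{p-1}$.

*The zero at $z=1$.* A polynomial $P\in V$ has coefficients $\int P(t+n)\tilde\varphi(t)\,dt$. These form a polynomial in $n$ of no higher degree. By counting dimensions, for $l\le p$ the polynomial coefficient sequences of degree less than $l$ generate exactly the polynomials of degree less than $l$.

Thus $(1-z)^l$ divides $d^\eta$ if and only if $\int tP\eta=0$ for all $P$ of degree less than $l$. This always holds for $l=p-1$.

If it always held for $l=p$, then $t^p$ would agree on $[0,1)$ with an element of $V$. The space $V$ is invariant under $w\mapsto w(\cdot/2)$ and under integer shifts, and it contains the polynomials of lower degree. Hence $t^p$ would agree with an element of $V$ on every bounded interval. The local projector of Section 3 would then fix $t^p$, contrary to the definition of $p$. The generator is therefore non-zero, and its zero at $1$ has order exactly $p-1$.

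*Other zeros.* We use a cycle argument of the kind familiar for refinement masks (Jia and Wang, 1993). Allow complex coefficients, and let $\mathcal W$ be the space of $w\in V$ such that $tw(t)$ agrees on each cell with some element of $V$. This space is invariant under integer shifts and under $w\mapsto w(\cdot/2)$.

For $\zeta\ne0$ put $w_\zeta=\sum_n\zeta^n\varphi_n$, which is a non-zero function. The set $Z$ of non-zero roots of the generator is finite. Testing with functions supported in one cell shows that $Z=\{\zeta:w_\zeta\in\mathcal W\}$.

The coefficients of $w_\zeta(\cdot/2)$ are multiplied by $\zeta$ when the index increases by two. So this function is a non-zero combination of $w_{\zeta'}$ and $w_{-\zeta'}$, where $\zeta'^2=\zeta$. If $\zeta\in Z$, shift invariance puts each component that occurs in $\mathcal W$.

Every element of $Z$ therefore has a square root in $Z$. Since $Z$ is finite, it has exactly one, and squaring permutes $Z$. Going round a cycle of length $l$ gives

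$$
\zeta^{2^l}=\zeta,\qquad w_\zeta(t/2^l)=A\,w_\zeta(t),\qquad A\ne0.
$$

By the first relation $\zeta$ is a root of unity, so $w_\zeta$ is periodic. By the second, it has arbitrarily small periods, and hence is a non-zero constant almost everywhere. Since $w_\zeta(t+1)=\zeta w_\zeta(t)$, we get $\zeta=1$. ∎

## APPENDIX B. PROOF OF LEMMA 3

The cell numbers are independent of $(\theta,\beta)$, and their law does not depend on $\tau$. Condition on them and on $\theta$. The cells are then independent, and outside $J$ the positions within a cell are uniform.

Consider a cell $j\in J$ containing $k\ge K/2$ inputs, and write $\beta=\beta_j$. Given $\beta$, the positions within the cell are i.i.d. with density

$$
q_\beta=1+\zeta+\mu\beta^\top\chi.
$$

Here $\zeta$ is orthogonal to $\mathcal V$, and $\zeta$ and $\zeta'$ are $O(h^s)$. For large $m$ we have $q_\beta\ge1/2$.

Represent the positions as $\Theta(U_i,\beta)$, where $\Theta(\cdot,\beta)$ is the quantile function of $q_\beta$. The $U_i$ are i.i.d. uniform and independent of $\beta$. The cell sum in $\mathcal S$ is $\mu k\,\Phi(\beta)$, where

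$$
\Phi(\beta)=\frac1{\mu k}\sum_{i=1}^ke(\Theta(U_i,\beta)).
$$

For fixed $\beta$, (6.3) gives $E\Phi(\beta)=\beta$. By Assumption 5, $\Phi$ is $C^1$, with Jacobian matrix

$$
\Phi'(\beta)=\frac1k\sum_i\Xi(U_i,\beta),\qquad \Xi=-\frac{e'(\Theta)\big(\int_0^\Theta\chi\big)^\top}{q_\beta(\Theta)}.
$$

The matrices $\Xi$ are bounded, and differentiating $E\Phi(\beta)=\beta$ shows that their mean is $I$. Hence, for each $\beta\in[-1,1]^D$,

$$
E|\Phi(\beta)-\beta|\le\frac C{\mu\sqrt k},\qquad E\|\Phi'(\beta)-I\|^2\le\frac Ck. \tag{B.1}
$$

We have $|\Theta(U,\beta)-\Theta(U,0)|\le C\mu\to0$, and $e'$ is uniformly continuous. So $\Xi(U,\beta)-\Xi(U,0)\to0$ uniformly. By (B.1) at $\beta=0$, outside an event of probability $C/k$ we have $\|\Phi'-I\|\le1/2$ on the whole cube.

Fix $U_1,\dots,U_k$ outside that event. Then $\Phi$ is injective on the cube and has positive Jacobian. Let $\Pi$ be the density of $\beta$, which is bounded and Lipschitz. By a change of variables, the distance between the laws of $\Phi(\beta)$ and $\beta$ is

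$$
\int_{[-1,1]^D}\big[\Pi(\beta)-\Pi(\Phi(\beta))\det\Phi'(\beta)\big]_+d\beta
\le C\int_{[-1,1]^D}\big(|\Phi(\beta)-\beta|+\|\Phi'(\beta)-I\|\big)d\beta.
$$

Averaging over the $U_i$ and using (B.1) bounds the distance by $C/(\mu\sqrt k)\le Ch$.

A given cell has fewer than $K/2$ inputs with probability at most $4/K\le Ch$. Let $\nu$ be the law obtained by replacing the sum in each cell $j\in J$ by $\mu k_j\beta_j$, where $k_j$ is its count. This law depends on neither $\tau$ nor $\theta$. The total error is at most $C|J|h\le CH$. ∎

## APPENDIX C. PROOF OF LEMMA 4

Write $Y_\tau^*=\Lambda\,d*\theta+Z$ for $\tau\in[0,1]$. The density of $(\theta,Z)$ is

$$
q_\tau(\theta,Z)=\Pi(\theta)\,\mathcal N_{G_\tau(\theta)}(Z).
$$

Here $\Pi$ is the product of the densities $\pi$ over $J'$, and $\mathcal N_G$ is the centred Gaussian density with covariance $G$.

For a symmetric matrix $B$, write $B:\partial^2=\sum B_{nn'}\partial_n\partial_{n'}$. The derivative of $\mathcal N_G$ with respect to $G$ in the direction $B$ is $\frac12B:\partial^2\mathcal N_G$. Thus, for a smooth compactly supported $F$ with $|F|\le1$,

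$$
\frac d{d\tau}EF(Y_\tau^*)=\frac12\sum_j\alpha_j\,E\big[B_j:\partial^2F(Y^*_\tau)\big]. \tag{C.1}
$$

The matrices $B_j$ are shifts of one symmetric matrix, supported on a block of bounded size. Their row sums vanish, because $\sum_n\varphi_n=1$ and $\eta\in\mathcal H$. By the spectral theorem, $B_j$ is a sum of boundedly many terms $\pm uu^\top$. Each $u$ is bounded, is supported within a bounded distance of $j$, and has coordinate sum zero.

We claim that, whenever $\alpha_j\neq0$, each such $u$ satisfies

$$
|E\,\partial_u^2F(Y_\tau^*)|\le C/T. \tag{C.2}
$$

Since $\sum_j|\alpha_j|\le CTh^s$, the lemma follows from (C.1) and (C.2) by integrating over $\tau$.

*Decomposition of $u$.* Identify sequences with their generating functions, and write $u=(1-z)\tilde u$. Let $\ell=\lceil\sqrt T\rceil$ and

$$
A(z)=\frac{1+z+\dots+z^{\ell-1}}\ell,\qquad A_1(z)=\frac{1-A(z)}{1-z}.
$$

Both are polynomials. On the unit circle, $|A|\le1$, $|(1-z)A|\le2/\ell$ and $|A_1|\le\ell$. Put

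$$
u'=[1-(1-A)^{p-1}]\,u,\qquad u''=\Lambda^{-1}A_1^{p-2}(1-A)\,\tilde u.
$$

Since $d(z)=(1-z)^{p-1}$, we have $u=u'+\Lambda\,d*u''$.

Now $|1-(1-A)^{p-1}|\le C|A|$ on the circle, and $\Lambda=(\gamma\epsilon/\sigma)T^{(p-1)/2}\ge c\ell^{p-1}$. Parseval's identity gives

$$
|u'|+|u''|\le C/\ell. \tag{C.3}
$$

Both sequences are supported within distance $O(\ell)$ of $j$, and hence in $J'$ for large $m$.

*Integration by parts.* Let $\mathcal D=u'\cdot\partial_Z+u''\cdot\partial_\theta$. On the function $F(\Lambda\,d*\theta+Z)$, the operator $\mathcal D$ acts as $\partial_u$. Integrating by parts twice, we get

$$
|E\,\partial_u^2F(Y^*_\tau)|\le\|\mathcal D^2q_\tau\|_1.
$$

The covariance $G_\tau(\theta)$ is affine in $\theta$. So on the Gaussian factor, $\mathcal D$ acts as the constant-coefficient operator

$$
\mathcal L=u'\cdot\partial_Z+\tfrac12B:\partial_Z^2,\qquad B=\mu'\sum_iu_i''B_i.
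$$

The supports of the $B_i$ have bounded overlap, so $\|B\|_F\le C|u''|$. As $\mathcal D$ and $\mathcal L$ commute,

$$
\mathcal D^2q_\tau=(\partial_{u''}^2\Pi)\,\mathcal N+2(\partial_{u''}\Pi)\,\mathcal L\mathcal N+\Pi\,\mathcal L^2\mathcal N. \tag{C.4}
$$

For $G\succeq cI$, the Cauchy–Schwarz inequality and (C.3) give

$$
\|\mathcal L\mathcal N_G\|_1\le|G^{-1/2}u'|+\|G^{-1/2}BG^{-1/2}\|_F\le C/\ell.
$$

Since $\mathcal N_G=\mathcal N_{G/2}*\mathcal N_{G/2}$, it follows that $\|\mathcal L^2\mathcal N_G\|_1\le\|\mathcal L\mathcal N_{G/2}\|_1^2\le C/\ell^2$.

Similarly $\Pi=\Pi_1*\Pi_1$, where $\Pi_1$ is the product of the densities $\pi_1$. The scores of its coordinates are independent and centred, with finite variance, so $\|\partial_{u''}\Pi_1\|_1\le C|u''|$. Therefore $\|\partial_{u''}\Pi\|_1\le C/\ell$ and $\|\partial^2_{u''}\Pi\|_1\le C/\ell^2$.

Each term of (C.4) thus has $L^1$ norm at most $C/\ell^2\le C/T$. This proves (C.2). ∎
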